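# Near-Minimax Guarantees for the Sorted Stationary Points of a Narrow Additive ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive ReLU classifier is easy to read only if it has few neurons, yet its guarantees come from a linearization at very large width. We analyze its non-convex logistic loss directly. The network is penalized toward its initialization, its output weights stay close to random signs, and its knots and intercept are unconstrained. The number of features is fixed, the design density is smooth and positive, and the log-odds are additive and $\alpha$-Hölder with $1\le\alpha\le3/2$.

Call the network *sorted* if interchangeable neurons have their knots in the initial order. For a suitable penalty and with high probability, every sorted stationary point of bounded training loss attains the minimax sup-norm rate away from the boundary, up to a factor $(\log N)^{1/8}$ when $\alpha=3/2$. In that case $N$ samples require only of order $N^{1/4}\log N$ neurons, which is optimal up to logarithms. For $\alpha<3/2$ and widths of larger order than the minimal one, all these points agree in the interior with one kernel logistic regression, up to an error negligible against the minimax rate. A descent algorithm reaches such a point. Without sorting, stationary points can have constant error.

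## 1. Introduction

Additive classifiers explain a decision through one curve per feature. Spline methods such as MARS (Friedman, 1991) place the knots of these curves greedily, while neural additive models (Agarwal et al., 2021) minimize a global but non-convex criterion. Guyomard, Barbosa & Fillatre (2023) introduced SATURNN, a ReLU network in which each neuron reads one feature and carries one trainable knot. They wanted training to converge to an explanation that does not depend on the initialization. Their argument replaces the network by a kernel logistic regression as the width $p$ tends to infinity. Their readable networks have 10 or 40 neurons, whereas their approximations use 30,000 or more. What a narrow network converges to was left open.

Results based on the tangent kernel (Jacot et al., 2018) follow one training trajectory and need many neurons. Lai et al. (2023) obtain minimax rates for sufficiently wide univariate networks. Kuzborskij & Szepesvári (2023) need a high power of the sample size and ask whether much smaller widths suffice. For smooth activations and targets in the kernel space, Nguyen & Mücke (2023) reduce the width to the inverse of the squared error. At accuracy $N^{-3/8}$ this is $N^{3/4}$ neurons.

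Results on whole families of stationary points assume more about these points. Welper (2024) bounds the $L^2$ error of univariate critical points whose knots have sufficient local resolution. Taheri et al. (2025) require the ReLU layer to be close to that of the target. Qiao et al. (2024) treat univariate minima that are stable for gradient descent and fit the data well. Drabik et al. (2026) prove global optimality, with a skip connection, for univariate stationary points that classify every sample correctly.

This paper makes four contributions, under the model and assumptions of Section 2.

1. Every sorted stationary point of bounded loss is minimax in the interior of the domain, up to a logarithm if $\alpha=3/2$ (Theorem 3.5). Nothing is assumed about the spacing of the knots or the distance they travel.
2. For $\alpha<3/2$ and slightly larger widths, these points all give the explanation of one kernel logistic regression (Theorem 4.1).
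3. A descent method with a sorting step reaches such a point (Proposition 4.2).
4. The width condition is optimal for this model, again up to logarithms if $\alpha=3/2$, and sorting cannot be dropped (Section 5).

The rates themselves are classical (Stone, 1982; 1986). The new fact is that they hold throughout a non-convex landscape with moving knots. The penalty toward the initialization appears in Hu et al. (2020), and the idea that permutations explain many loss barriers in Entezari et al. (2022). Our main lemma borrows truncated test functions and Alexandrov-type counting from the theory of maximum principles (Gilbarg & Trudinger, 2001).

Section 2 sets up the model. Section 3 studies its stationary points and Section 4 relates them to a kernel method. Section 5 treats sharpness and Section 6 concludes.

## 2. Sorted SATURNN Modeling

We observe $N$ independent copies of $(x,y)\in[-1,1]^d\times\{0,1\}$. We write $P$ for their law, $P_N$ for the empirical mean and $\sigma$ for the sigmoid.

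**Assumption 2.1.** The density $\rho$ of $x$ satisfies $\rho\ge1/M$ and $\|\rho\|_{C^2}\le M$. Moreover $P(y=1\mid x)=\sigma(f^*(x))$, where $f^*(x)=\sum_if_i^*(x_i)$ and $\|f_i^*\|_{C^\alpha}\le M$ for some $\alpha\in[1,3/2]$. For $\alpha=1$ this is the Lipschitz norm.

The features may be dependent.

### 2.1. The network

With $\phi=\max(0,\cdot)$, the score function is

$$\psi(x)=\beta_0+\frac1{\sqrt p}\sum_{k=1}^p\beta_k\,\phi\big(s_k(x_{i(k)}-t_k)\big)=\beta_0+\sum_{i=1}^d\psi_i(x_i).\tag{1}$$

The feature $i(k)$ and the orientation $s_k=\pm1$ are drawn uniformly and then frozen. The trainable parameter is $\theta=(\beta_0,\beta,t)$. Training the knot $t_k$ is the same as training the bias $-s_kt_k$.

### 2.2. Initialization and loss function

The initial knots $t_k^0$, called *anchors*, are uniform on $[-1,1]$. The initial weights $a_k$ are uniform signs. All draws are independent. Given $\lambda>0$ and a constant $R\ge0$, we minimize

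$$J(\theta)=\mathcal L_N(\psi)+\frac\lambda2\sum_{k=1}^p\Big[(\beta_k-a_k)^2+(t_k-t_k^0)^2\Big]\quad\text{subject to }|\beta_k-a_k|\le\kappa:=\frac R{\sqrt p},\tag{2}$$

where $\mathcal L_N$ is the mean cross-entropy of $\sigma(\psi)$.

This differs from Guyomard et al. (2023) in three ways. The initial weights are signs instead of Gaussians, which leaves the expected tangent kernel unchanged. The intercept is free. Their ball around the initialization is replaced by a penalty, with a coordinatewise radius constraint on the output weights only.

### 2.3. Sorted stationary points

A *class* $c$ is the set of neurons sharing the same $(i(k),s_k,a_k)$, and $a_c$ is their common sign. Each feature has four classes.

**Definition 2.2.** A parameter is *sorted* if $t_k^0<t_l^0$ implies $t_k\le t_l$ within each class. It is *stationary* if $(\beta_0,\beta)$ solves the convex problem (2) at fixed knots, all knots lie in $(-1,1)$, and the right derivatives satisfy

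$$|\partial^+_{t_k}J|\le\gamma:=\sqrt{\ell/(Np)}\quad\text{for all }k,\qquad\text{where }\ell:=\sqrt\lambda.\tag{3}$$

For a constant $L_0$, let $\Theta$ be the set of sorted stationary points with $\mathcal L_N(\psi)\le L_0$.

Sorting costs nothing. If $t_k^0<t_l^0$ and $t_k>t_l$ in one class, exchanging $(\beta_k,t_k)$ and $(\beta_l,t_l)$ preserves $\psi$ and lowers $J$ by $\lambda(t_k-t_l)(t_l^0-t_k^0)$. In particular, global minimizers are sorted.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d,M,\alpha,R,L_0$ and a confidence level $\delta$. They may change from line to line, and $N$ is large.

## 3. Accuracy of the Sorted Stationary Points

### 3.1. Displacement of the knots

Put $r=y-\sigma(\psi(x))$. At a stationary point, the knots of a feature all follow one displacement field.

**Lemma 3.1** (First-order conditions). *At a stationary point, $P_Nr=0$, and every neuron of feature $i$ satisfies*

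$$|t_k-t_k^0-\beta_kY_i(t_k)|\le\frac\gamma\lambda,\qquad Y_i(t):=\frac{P_N[r\,1_{x_i\le t}]}{\lambda\sqrt p}.\tag{4}$$

*Within a class, $\beta_k$ is a nondecreasing function of $\int_0^{t_k}Y_i$. Almost surely, every local minimizer of (2) is stationary.*

*Proof.* See Appendix A. □

Let $\nu_0=1/(8d)$ and let $n_c(I)$ count the anchors of class $c$ in $I$.

**Lemma 3.2** (Concentration). *Suppose $N^{-1/3}\le\ell\le1$ and $p\ell\ge\log N$. With probability at least $1-\delta$, the following holds for all $i$, all $y_0\in\{0,1\}$, all unions $A$ of $m\ge1$ intervals, all $\Lambda\ge1$ and all additive $f$ with $\Lambda$-Lipschitz components:*

$$\big|(P_N-P)[1_A(x_i)1_{y=y_0}\sigma(f)]\big|\le C\sqrt{\frac{|A|(m\log N+\Lambda)}N}+C\,\frac{m\log N+\Lambda}N.\tag{5}$$

*On the same event, for all classes and all intervals $I\subset[-1,1]$,*

$$\big|n_c(I)-\nu_0p|I|\big|\le C\min\Big\{\sqrt p,\ (1+|I|/\ell)\sqrt{p\ell\log N}\Big\}.\tag{6}$$

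*Proof.* See Appendix B. □

### 3.2. A maximum principle

The danger is that the knots desert an interval, where the error then stays large. Informally, if the displacement field has slope $V$, sorted knots of sign $\pm$ have relative density at most $1\mp V$. While $|V|\le1$, the two densities add up to no more than their initial total, so deserting knots have nowhere to go. Where $|V|>1$, only one sign can accumulate, and the curvature it creates prevents $|V|$ from having a maximum. The next lemma makes this exact. It is deterministic, and it will be used with lengths measured in units of $\ell$.

Let $\Omega=[-T,T]$ with $T\ge1$. Consider four sorted classes, two of each sign, with knots and distinct anchors in $(-T,T)$. For some $n>0$, set

$$\mu_c=\frac1n\sum_{k\in c}\delta_{t_k},\qquad\nu_c=\frac1n\sum_{k\in c}\delta_{t_k^0},\qquad\mu=\sum_c\mu_c.$$

Let $Y$ be a step function and let $z,V$ be continuous on $\Omega$. For numbers $\eta,\bar v>0$, $S,S_0,\kappa\ge0$ and $w\ge1$, assume:

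- **(H1)** $|\nu_c(I)-\nu_0|I||\le\min\{\eta(1+|I|),S_0\}$ for every interval $I\subset\Omega$.
- **(H2)** $|\beta_k-a_c|\le\kappa$ and $|t_k-t_k^0-\beta_kY(t_k)|\le\eta$. Within a class, $\beta_k$ is a nondecreasing function of $\int_0^{t_k}Y$.
- **(H3)** $Y(\pm T)=0$. For finitely many non-overlapping intervals $[u_j,u_j']$, we have $\sum_j|Y(u_j')-Y(u_j)-\int_{u_j}^{u_j'}V|\le\eta\sum_j(1+u_j'-u_j)+S$.
- **(H4)** $Vz\ge0$ and $w^{-1}\min(|z|,\bar v)\le|V|\le w\min(|z|,\bar v)$.
- **(H5)** Off the knots, $z'(t)=F(t)-n^{-1}\sum_{t_k\le t}\beta_k$, where $F\in C^1$, $|F|\le S_0$ and $|F'|\le\eta$.
- **(H6)** $\kappa\le\eta$, $\kappa S_0\le\eta$ and $\kappa\mu(\Omega)\le S_0$.

**Lemma 3.3** (Maximum principle for sorted knots). *There are $K,C$, depending only on $\nu_0$ and $w$, such that if $K\eta\le v_*:=\min\{\bar v,1/(2w)\}$, then:*

*(a) $|z'|\le C(\eta+S+S_0)$ off the knots.*

*(b) If $S\le\eta$ and $|t|\le T-C(1+S_0/\eta)$, then $|z(t)|\le K\eta$ and $|Y(t)|\le C(\eta+S_0)$, and every class has a knot within distance $C$ of $t$.*

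*Proof.* See Appendix C. □

### 3.3. From one feature to the additive model

Lemma 3.3 controls the residual of one feature given the others. The next lemma separates the features. It is a version of the integral-equation argument used for smooth backfitting (Mammen et al., 1999).

**Lemma 3.4** (Decoupling). *Let $W$ be $C$-Lipschitz on the cube, with $1/C\le W\le C$. Let $e$ be continuous and additive, and put $g_i(x_i)=\int We\,dx_{-i}$. Suppose $|\int g_i\varphi|\le\epsilon$ for every $i$ and every 1-Lipschitz $\varphi$ bounded by 1. Then $|e(x)|\le C'\sum_i|g_i(x_i)|+C'\epsilon$, where $C'$ depends only on $C$ and $d$.*

*Proof.* See Appendix D. □

The error level is the sum of a bias, a sampling noise and an initialization noise:

$$\varepsilon=\ell^\alpha+\sqrt{\frac{\log N}{N\ell}}+\ell^{3/2}\sqrt{\log N}.\tag{7}$$

**Theorem 3.5** (Accuracy of all sorted stationary points of bounded loss). *Under Assumption 2.1, for every $\delta\in(0,1)$ there is $C$ with the following property. Let*

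$$N\ge C,\qquad(\log N/N)^{1/3}\le\ell\le N^{-1/4},\qquad p\ge C\varepsilon^2/\lambda^2,$$

*and set $D=C\lambda/\varepsilon\le C\sqrt\ell$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$|\psi(x)-f^*(x)|\le C\varepsilon\qquad\text{whenever }\|x\|_\infty\le1-D.\tag{8}$$

*On the whole cube, $\psi$ is $C$-Lipschitz and $|\psi-f^*|\le CD$.*

*Proof.* See Appendix E. □

Varying one coordinate in (8) gives the same accuracy for each curve $\psi_i-\psi_i(0)$. Choosing $\ell$ gives the following orders.

| Smoothness | $\ell=\sqrt\lambda$ | Interior error | Sufficient width |
|---|---|---|---|
| $1\le\alpha<3/2$ | $(\log N/N)^{\frac1{2\alpha+1}}$ | $(\log N/N)^{\frac\alpha{2\alpha+1}}$ | $(N/\log N)^{\frac{4-2\alpha}{2\alpha+1}}$ |
| $\alpha=3/2$ | $N^{-1/4}$ | $N^{-3/8}\sqrt{\log N}$ | $N^{1/4}\log N$ |

No estimator improves on the sup-norm rate $(\log N/N)^{\alpha/(2\alpha+1)}$, even for one feature (Stone, 1982).

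## 4. Approximation with a Kernel Logistic Regression

### 4.1. Uniqueness of the explanation

Theorem 3.5 allows two runs to differ by as much as their statistical error. In fact they are much closer. Let $\hat f$ be the additive function minimizing

$$\mathcal L_N(f)+d\lambda\sum_{i=1}^d\int_{-1}^1f_i'(t)^2\,dt.\tag{9}$$

It exists and is unique as soon as both labels occur, and it involves no initialization. It is the kernel logistic regression with free intercept and kernel $\frac12-\frac1{4d}\sum_i|x_i-\tilde x_i|$. This kernel is the contribution of the biases to the expected kernel of Guyomard et al. (2023).

**Theorem 4.1** (Kernel approximation at small width). *Under Assumption 2.1, let $\alpha<3/2$, $\ell=(\log N/N)^{1/(2\alpha+1)}$ and $p\lambda^2/\varepsilon^2\to\infty$. For every fixed $x_0<1$,*

$$\frac1\varepsilon\sup_{\theta\in\Theta}\ \sup_{\|x\|_\infty\le x_0}|\psi(x)-\hat f(x)|\longrightarrow0\quad\text{in probability.}$$

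*Proof.* See Appendix F. □

### 4.2. Implementation

Let $\Delta=\min\{1/N,\gamma/(4\lambda)\}$. Starting from the initialization, repeat the following round.

1. Sort each class.
2. Minimize (2) over $(\beta_0,\beta)$, which is a convex logistic regression.
3. If (3) holds, stop. Otherwise move one knot violating (3) by $\Delta$, against the sign of its derivative.

**Proposition 4.2** (Convergence). *Under the conditions and on the event of Theorem 3.5, the algorithm stops after $O(N^2p)$ rounds. Its output belongs to $\Theta$ if $L_0$ exceeds a constant depending only on $d$ and $\delta$.*

*Proof.* See Appendix G. □

## 5. Sharpness

### 5.1. The width

**Proposition 5.1** (Necessary width). *Let $e$ be small. Suppose that every $f^*$ allowed by Assumption 2.1 is within $e$ of some network (1), uniformly on $[-1/2,1/2]^d$. Then $p\ge e^{-1/\alpha}/C$. If the networks obey the constraint in (2) with $\kappa\le1$, then $p\ge e^{-(4-2\alpha)/\alpha}/C$.*

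*Proof.* See Appendix H. □

For $\alpha<3/2$, the width in the table is therefore optimal for model (2) up to a constant. For $\alpha=3/2$, it is optimal up to logarithms among all additive linear splines, however they are trained.

### 5.2. The sorting condition

**Proposition 5.2** (Unsorted stationary points can fail). *Let $d=1$, $x$ be uniform, $f^*=0$, $R=0$, $\ell=N^{-1/4}$, $p\to\infty$ and $p=o(\sqrt N)$. With probability bounded away from zero, there is a stationary point with $\mathcal L_N(\psi)\le2$ and $\sup_{|x|\le1/4}|\psi(x)|\ge1/3$.*

*Proof.* See Appendix I. □

This range includes widths covered by Theorem 3.5 with $\alpha=3/2$.

## 6. Conclusion

For model (2), bad stationary points of bounded loss arise only when interchangeable neurons are out of order. Once the neurons are sorted, a first-order condition certifies near-minimax accuracy in the interior, at essentially the smallest width at which the model can represent the target. Several cases are not covered: Gaussian or unconstrained output weights, a growing number of features, and a penalty chosen without knowing $\alpha$. The bound near the boundary is also weaker than the minimax rate.

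## A. Proof of Lemma 3.1

Optimality of $\beta_0$ gives $P_Nr=0$. Using this identity, we find for both orientations

$$\partial^+_{t_k}J=\lambda\big(t_k-t_k^0-\beta_kY_i(t_k)\big),$$

which gives (4). Put $U_s(t)=P_N[r\phi(s(x_i-t))]/(\lambda\sqrt p)$. Optimality of $\beta_k$ says that $\beta_k-a_k$ is the projection of $U_{s_k}(t_k)$ on $[-\kappa,\kappa]$. Since $U_s'=Y_i$ almost everywhere, the monotonicity follows.

Almost surely the data coordinates are distinct and lie in $(-1,1)$. At a local minimizer, $(\beta_0,\beta)$ is optimal by convexity. A knot outside $(-1,1)$ would have derivative $\lambda(t_k-t_k^0)\ne0$, so there is none. Zero lies between the two one-sided derivatives in $t_k$, and these differ by at most $(1+R)/(N\sqrt p)$. This is at most $\gamma$ in the range $\ell\ge N^{-1/3}$ considered in this paper. □

## B. Proof of Lemma 3.2

Fix $A$ and $\Lambda$. The functions $\sigma(f)$ have sup-norm entropy at most $C\Lambda/u$ at precision $u\le1$. This is the entropy bound for Lipschitz functions, since the value $f(0)$ can be restricted to $|f(0)|\le d\Lambda+\log(1/u)$.

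Let $Z$ be the supremum over $f$ of the left side of (5). After multiplication by $1_A$, empirical $L^2$ distances are at most $\sqrt{P_N(x_i\in A)}$ times sup-norm distances. Symmetrization and Dudley's entropy bound (van der Vaart & Wellner, 1996) give

$$\mathbb EZ\le C\sqrt{|A|/N}\int_0^1\sqrt{\Lambda/u}\,du\le C\sqrt{|A|\Lambda/N}.$$

For functions bounded by 1 with variance at most $\varsigma^2$, the inequality of Bousquet (2002) gives $Z\le2\mathbb EZ+C\varsigma\sqrt{u/N}+Cu/N$ with probability at least $1-e^{-u}$. Here $\varsigma^2\le C|A|$. Take $u=8m\log N+\Lambda$. A union bound over $i$, $y_0$, integers $m,\Lambda$ and the at most $(2N+1)^{2m}$ sets with endpoints in $\mathbb Z/N$ proves (5) for these sets, with probability at least $1-1/N$.

Taking $f=0$ shows that each grid cell has empirical mass $O(\log N/N)$. Rounding a general $A$ to the grid changes at most $2m$ cells, so (5) holds for all $A$.

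The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function of $j$ points deviates by more than $u/\sqrt j$ with probability at most $2e^{-2u^2}$ (Massart, 1990). Applied to the pairs (class, anchor) in lexicographic order, it gives the first bound in (6) with probability at least $1-\delta/2$.

For the second bound, divide $[-1,1]$ into cells of length between $\ell$ and $2\ell$. Apply Bernstein's inequality to the count of each class in each cell, and then the preceding inequality conditionally on that count. With probability at least $1-1/N$, every subinterval of every cell has deviation $O(\sqrt{p\ell\log N})$. Summing over the cells that meet $I$ finishes the proof. □

## C. Proof of Lemma 3.3

Let $\omega\le1/2$ be small and let $K$ be a large multiple of $\omega^{-2}$. They are fixed in Step 4, and until then no constant depends on them. Take $v\in[K\eta,v_*]$ and set $h=\omega^2v\ge\eta$. Let $H$ be $z/v$ clipped to $[-1,1]$, and let $\bar V$ be $V$ clipped to $[-1/2,1/2]$.

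Let $G_c$ be the union of the components of $\Omega\setminus\{t_k:k\in c\}$ that are longer than $h$, and let $G=\bigcup_cG_c$. Call an interior point $t$ *regular* if it is not a knot, $t\notin G$, and

$$|H(t)|\le\omega,\qquad|H'(t)|\le\omega,\qquad|H|<1\ \text{ on }[t-h,t+h]\cap\Omega.$$

The endpoints $\pm T$ are also called regular.

**Step 1: the number of knots between regular points.** Let $t$ be an interior regular point. Let $\xi_c(t)$ be the largest anchor of a neuron of class $c$ whose knot is left of $t$, or $-T$ if there is none. Sorting gives

$$\mu_c([-T,t])=\nu_c([-T,\xi_c(t)]).$$

The corresponding knot, or $-T$, is within $h$ of $t$, and $|V|\le1/2$ in between. Hence (H2) and (H3) give

$$\xi_c(t)=t-a_cY(t)+O(h+S+\kappa|Y(t)|).\tag{10}$$

By (H1), it follows that

$$\sum_ca_c\mu_c([-T,t])=-4\nu_0Y(t)+O(h+S+S_0+\kappa|Y(t)|).$$

By (H5) and (H6), the left side is $O(v+S_0)$. Since $\kappa\le1/K$ is small,

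$$|Y(t)|\le C(v+S+S_0).\tag{11}$$

By (H6), the error in (10) is therefore $O(h+S)$. At $\pm T$, (10) is exact with $\xi_c(\pm T)=\pm T$.

Let $B=[b,b']$ have regular endpoints. The four lengths $\xi_c(b')-\xi_c(b)$ are nonnegative. Since $\sum_ca_c=0$, they add up to $4|B|+O(h+S)$. By (H1),

$$\mu(B)=4\nu_0|B|+O(h+S+\eta|B|).\tag{12}$$

**Step 2: an upper bound for one class.** Let $I$ be an interval on which $a_cV\ge-1/2$. Let $e_I$ be the supremum of $|Y(u')-Y(u)-\int_u^{u'}V|$ over $u,u'\in I$. If $I$ contains knots of class $c$, let $k$ and $l$ be the first and last of them in anchor order. Then $\mu_c(I)=\nu_c([t_k^0,t_l^0])$, and

$$t_l^0-t_k^0\le t_l-t_k-\beta_l\big(Y(t_l)-Y(t_k)\big)-(\beta_l-\beta_k)Y(t_k)+2\eta.$$

If $Y$ does not change sign on $[t_k,t_l]$, then $(\beta_l-\beta_k)Y(t_k)\ge0$ by (H2). Otherwise $|Y(t_k)|\le\int_{t_k}^{t_l}|V|+e_I$. In both cases,

$$t_l^0-t_k^0\le\int_{t_k}^{t_l}\big(1-a_cV+3\kappa|V|\big)+C(e_I+\eta).$$

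The integrand is at most $1-a_c\bar V+6\kappa$. This is clear if $a_cV\le2$, and otherwise the integrand is nonpositive because $\kappa\le1/6$. For a union $A$ of $m$ disjoint such intervals, (H1) and (H3) now give

$$\mu_c(A)\le\nu_0\int_A(1-a_c\bar V)+C\eta(m+|A|)+CS.\tag{13}$$

The set $A\setminus G_c$ has the same $\mu_c$-mass as $A$. It consists of at most $m+|A\cap G_c|/h$ intervals, possibly reduced to points. Apply (13) to it. Since $1-a_c\bar V\ge1/2$ and $\eta/h\le1/(K\omega^2)$ is small,

$$\mu_c(A)\le\nu_0\int_A(1-a_c\bar V)-\frac{\nu_0}4|A\cap G_c|+C\eta(m+|A|)+CS.\tag{14}$$

**Step 3: an energy inequality.** We bound $X=\sum_c\int_B(1+a_cH)\,d\mu_c$ from both sides.

For $u\in(-1,1)$, the set $A_u=B\cap\{a_cH>u\}$ satisfies $a_cV\ge-wv\ge-1/2$. Its number $m_u$ of components is at most one plus the number of solutions of $a_cH=u$ in $B$. The coarea formula gives $\int m_u\,du\le2+\int_B|H'|$. Also $\int_{-1}^11_{A_u}\,du=1+a_cH$ on $B$.

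Integrate (14) over $u$ and sum over the classes. We have $\sum_c(1+a_cH)(1-a_c\bar V)=4-4H\bar V$, and $H\bar V\ge vH^2/w$ by (H4). With $G'=B\cap G\cap\{|H|\le1/2\}$, we obtain

$$X\le4\nu_0|B|-\frac{4\nu_0v}w\int_BH^2-\frac{\nu_0}8|G'|+C\eta\Big(1+|B|+\int_B|H'|\Big)+CS.$$

For the lower bound, (H5) and an integration by parts give

$$\frac1n\sum_{t_k\in B}\beta_kH(t_k)=v\int_BH'^2-\big[Hz'\big]_b^{b'}+O(\eta|B|).$$

At an interior regular point, $|Hz'|\le h$. At $\pm T$, we have $|z'|\le6S_0$ by (H1), (H5) and (H6). Let $S_B=S_0$ if $B$ contains an endpoint of $\Omega$, and $S_B=0$ otherwise. Replacing $\beta_k$ by $a_c$ costs at most $\kappa\mu(B)$. With (12), we get

$$X\ge4\nu_0|B|+v\int_BH'^2-C(h+S+S_B+\eta|B|).$$

The terms $4\nu_0|B|$ cancel. Setting $Q=\int_B(H^2+H'^2)+|G'|$, we conclude that

$$vQ\le C\Big(h+S+S_B+\eta|B|+\eta\int_B|H'|\Big).\tag{15}$$

**Step 4: choice of $B$.** Fix $t\in(-T,T)$. Choose regular points $b<t<b'$, within $1/2$ of the supremum of the regular points below $t$ and of the infimum of those above $t$, respectively. The regular points of $B$ then have measure at most 1.

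The points of $B$ where $|H|>\omega$ or $|H'|>\omega$, together with $G'$, have measure at most $\omega^{-2}Q$. Any other irregular point $u\in B$ that is not a knot has $|H(u)|\le1/2$ and lies within $h$ of a point where $|H|=1$. That point belongs to $B$, because $b$ and $b'$ are regular. Hence $\int_{B\cap[u-h,u+h]}H'^2\ge1/(4h)$, and by Fubini's theorem these points have measure at most $8h^2Q$.

Thus $|B|\le1+C\omega^{-2}Q$. Moreover $\int_B|H'|\le|B|+Q$. Since $\eta\le v/K$, the resulting terms in $Q$ on the right of (15) can be absorbed on the left. This gives

$$Q\le C_1\big(\omega^2+(S+S_B)/v\big).$$

Now fix $\omega$ with $C_1\omega^2\le1/8$, and then $K\ge8C_1$ large enough for the steps above.

If $|H|=1$ somewhere in $B$, then $Q\ge1/2$. Indeed, if $|H|$ first falls to $1/2$ at distance $u$ from that point within $B$, then $Q\ge u/4+1/(4u)$. If it never does, then $B=\Omega$ and $Q\ge T/2$. We have proved

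$$|B|\le C\Big(1+\frac{S+S_B}v\Big),\qquad\text{and}\qquad S+S_B\le\frac vK\ \Longrightarrow\ |z|<v\text{ on }B.\tag{16}$$

**Step 5: conclusions.** For (b), take $v=K\eta$. By (16), $B$ cannot reach $\pm T$, so $S_B=0$. Then $|B|\le C$ and $|z|<v$ on $B$. The bound on $Y(t)$ follows from (11) at $b$ and (H3). Every class has a knot within $h$ of $b$.

For (a), put $\Sigma=\eta+S+S_0$ and $v=\min(v_*,K\Sigma)$. Then $v|B|\le C\Sigma$ and $|z'(b)|\le C\Sigma$. By (H5) and (12), it suffices to show that $\sum_ca_c\mu_c([b,t])=O(\Sigma)$.

If $v=1/(2w)$, then $\mu(B)=O(\Sigma)$ by (12), and we are done. Otherwise $v=\bar v$ or $v=K\Sigma$, and $|V|\le wv\le1/2$ on $B$ by (H4) and (16). Then (13) gives $\mu_c(I)\le\nu_0|I|+C\Sigma$ for every interval $I\subset B$ and every class. Together with (12), this forces $\mu_c([b,t])=\nu_0(t-b)+O(\Sigma)$, and the signed sum is $O(\Sigma)$. □

## D. Proof of Lemma 3.4

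Let $W_i$ and $W_{ij}$ be the one- and two-dimensional marginals of $W$. Put $\zeta(x)=e(x)-\sum_jg_j(x_j)/W_j(x_j)$. At $x_i=t$,

$$\int W\zeta\,dx_{-i}=-\sum_{j\ne i}\int\frac{W_{ij}(t,u)}{W_j(u)}\,g_j(u)\,du=O(\epsilon),$$

because the ratios are bounded and Lipschitz in $u$.

Write $\zeta=\sum_j\zeta_j(x_j)$ with $\int\zeta_j=0$ for $j\ge2$. These terms are orthogonal, so $\|\zeta_j\|_2=O(\|\zeta\|_2)$. Multiply the display by $\zeta_i(t)$, integrate and sum over $i$. This gives $\int W\zeta^2=O(\epsilon\|\zeta\|_2)$, so $\|\zeta\|_2=O(\epsilon)$. The display also reads

$$W_i(t)\zeta_i(t)=O(\epsilon)-\sum_{j\ne i}\int W_{ij}(t,u)\zeta_j(u)\,du.$$

Hence $\|\zeta\|_\infty=O(\epsilon)$. □

## E. Proof of Theorem 3.5

The assumptions imply $\ell^{3/2}\le\varepsilon\le3\ell$, $p\ell\ge\log N$ and $\kappa\le1$. Work on the event of Lemma 3.2. The rest of the proof is deterministic. Fix $\theta\in\Theta$ and let $\Lambda=\max(1,\max_i\|\psi_i'\|_\infty)$.

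Extend each $f_i^*$ beyond $[-1,1]$ and mollify it at scale $\ell$. This gives a smooth additive $f^\circ$ with

$$\|f^\circ-f^*\|_\infty\le C\ell^\alpha,\qquad|(f_i^\circ)'|\le C,\qquad|(f_i^\circ)''|\le C\ell^{\alpha-2}.$$

Set $g_i(x_i)=\int(\sigma(f^\circ)-\sigma(\psi))\rho\,dx_{-i}$. We have $r=1_{y=1}\sigma(-\psi)-1_{y=0}\sigma(\psi)$ and $\log N/N\le\varepsilon^2\ell$. Hence (5) and the inequality $\sqrt{uu'}\le\varepsilon u+u'/\varepsilon$ give

$$\Big|P_N[r1_A(x_i)]-\int_Ag_i\Big|\le C\varepsilon\Big(|A|+\ell m+\frac{\ell\Lambda}{\log N}\Big).\tag{17}$$

**Step 1: crude bounds.** With sums over the neurons of feature $i$,

$$\psi_i'(t)=\frac1{\sqrt p}\Big(\sum_{t_k\le t}\beta_k-\sum_{s_k=-1}\beta_k\Big).\tag{18}$$

The second sum is $O(\sqrt p)$ by (6) and the constraint in (2). By (4), each knot is within $3/(\lambda\sqrt p)$ of its anchor. Each class therefore has $\nu_0p(t+1)+O(\sqrt p/\lambda)$ knots left of $t$. So $\Lambda\le C/\lambda\le CN^{2/3}$.

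For $K_0\ge1$ we have $\sigma(u-K_0)\le e^{-K_0/2}+2K_0^{-1}\log(1+e^u)$. The loss bound and (5) then give

$$P[1_{y=0}\sigma(\psi-K_0)]+P[1_{y=1}\sigma(-\psi-K_0)]\le C(K_0^{-1}+N^{-1/6}).$$

The density and both label probabilities are bounded below. Thus $\{|\psi|\ge K_0\}$ has Lebesgue measure as small as we wish, for a large enough constant $K_0$.

**Step 2: the best response of one feature.** Fix $i$. By Fubini's theorem there is $t_*$ such that $\chi(x_{-i})=\psi(t_*,x_{-i})$ is bounded by $K_0$ outside a set of small measure. Define

$$\Gamma(t,q)=\int\big[\sigma(f^\circ(t,x_{-i}))-\sigma(q+\chi(x_{-i}))\big]\rho(t,x_{-i})\,dx_{-i}.$$

This function is decreasing in $q$, and $\Gamma(t,-C)>0>\Gamma(t,C)$. On bounded sets of $q$, the derivative $-\partial_q\Gamma$ is bounded below by a positive constant. All derivatives of $\Gamma$ of order at most two are $O(1)$, except $\partial_t^2\Gamma=O(\ell^{\alpha-2})$. By the implicit function theorem, its zero $\bar q(t)$ satisfies

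$$|\bar q|+|\bar q'|\le C,\qquad|\bar q''|\le C\ell^{\alpha-2}.$$

Put $u_i=\bar q-\psi_i+\psi_i(t_*)$. Then $g_i(t)=\Gamma(t,\bar q(t)-u_i(t))$. So $g_i$ has the sign of $u_i$, and $|g_i|$ is within a constant factor $w$ of $\min(|u_i|,1)$. None of these constants depends on $\Lambda$.

**Step 3: rescaling.** Divide the knots and anchors of feature $i$ by $\ell$. Set $T=1/\ell$, $n=p\ell$ and

$$z(\tau)=\frac{u_i(\ell\tau)}{\lambda\sqrt p},\qquad V(\tau)=\frac{g_i(\ell\tau)}{\lambda\sqrt p},\qquad Y(\tau)=\frac{Y_i(\ell\tau)}\ell,$$

$$\bar v=\frac1{\lambda\sqrt p},\qquad\eta=\frac{C\varepsilon}{\lambda\sqrt p},\qquad S=\frac{\eta\Lambda}{\log N},\qquad S_0=\frac C{\ell\sqrt p}.$$

We check the hypotheses of Lemma 3.3.

- (H1) follows from (6), since the third term of (7) gives $\eta\ge C\sqrt{\log N/(p\ell)}$.
- (H2) is Lemma 3.1, since $\gamma/(\lambda\ell)\le\eta/\sqrt{\log N}$.
- (H3) follows from $P_Nr=0$ and from (17), applied separately to the intervals with positive and with negative discrepancy.
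- (H4) is Step 2.
- (H5) follows from (18). Here $F'=\bar q''/\sqrt p$, and $\ell^{\alpha-2}\le\varepsilon/\lambda$.
- (H6) holds because $\kappa/\eta=O(\sqrt\ell)$, $\kappa S_0/\eta=O(1/\log N)$ and $\mu(\Omega)\le1/\ell$.

Finally, $K\eta\le v_*$ follows from the width condition and $\varepsilon\to0$.

Part (a) of the lemma gives $|u_i'|\le C\ell\sqrt p\,(\eta+S+S_0)\le C+C\Lambda/\log N$. This holds for all $i$, so $\Lambda\le C+C\Lambda/\log N$. Hence $\Lambda\le C$ and $S\le\eta$. Part (b) now gives, with $D=C\lambda/\varepsilon$,

$$|u_i(t)|\le C\varepsilon,\qquad\big|P_N[r1_{x_i\le t}]\big|\le C\lambda\qquad\text{for }|t|\le1-D.\tag{19}$$

Since $u_i$ is Lipschitz, $|g_i|\le CD$ on all of $[-1,1]$.

**Step 4: decoupling.** By (17), (19) and $P_Nr=0$, the integral of $g_i$ over each boundary interval of length $D$ is $O(\lambda)$. On such an interval, a 1-Lipschitz function $\varphi$ bounded by 1 differs from a constant by at most $D$. Therefore

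$$\Big|\int g_i\varphi\Big|\le C(\varepsilon+\lambda+D^3)\le C\varepsilon,$$

because $D^3\le C\ell^{3/2}$.

The function $\psi$ is Lipschitz, and hence bounded by Step 1. Apply Lemma 3.4 with $e=f^\circ-\psi$ and $W=\rho\int_0^1\sigma'(\psi+ue)\,du$. It gives $|e(x)|\le C\sum_i|g_i(x_i)|+C\varepsilon$, which proves both error bounds. □

## F. Proof of Theorem 4.1

Fix $\delta$ and keep the event and notation of Appendix E. Now $\eta\to0$ and $\varepsilon\asymp\ell^\alpha$. All $o(\cdot)$ terms are uniform over $\Theta$ and over positions. Derivatives at breakpoints are taken from the right.

**Step 1: properties of $\hat f$.** With $\hat r=y-\sigma(\hat f)$, the solution of the convex problem (9) is characterized by

$$P_N\hat r=0,\qquad2d\lambda\,\hat f_i'(t)=-P_N[\hat r\,1_{x_i\le t}].\tag{20}$$

Keep the data fixed. Consider an auxiliary network with $R=0$ and width $\tilde p=4dj$, in which each class has the same $j$ equally spaced anchors. These anchors satisfy (6). A global minimizer is sorted and stationary, and its loss is at most $\log2$. By Appendix E it is $C$-Lipschitz and within $CD$ of $f^*$. As $j\to\infty$, a subsequence of these minimizers converges uniformly.

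Suppose $t\in(-1,1)$ is not a data coordinate. All displacements tend to zero, and the knots near $t$ are displaced by exactly $a_cY_i(t)$. By (18), the auxiliary network has derivative $-4\nu_0\sqrt{\tilde p}\,Y_i(t)+O(\tilde p^{-1/2})$ at $t$. By dominated convergence its limit satisfies (20), so the limit is $\hat f$. Thus $\hat f$ is $C$-Lipschitz and within $CD$ of $f^*$. By (20), $|P_N[\hat r1_{x_i\le t}]|\le C\lambda$.

**Step 2: the network nearly satisfies the same local equation.** Use the rescaled variables, in the region of Lemma 3.3(b) with a larger constant. For $t,t'$ at bounded distance, (5) and (19) give

$$|Y(t)-Y(t')|\le C\eta\big(|t-t'|+|t-t'|^{1/2}+\varepsilon\big)\le\tfrac12|t-t'|+o(\eta).$$

A knot at bounded distance from $t$ satisfies $t_k^0=t_k-a_cY(t_k)+o(\eta)$. This follows from Lemma 3.3(b) and the estimates used for (H2) and (H6). Its anchor is therefore at most $t-a_cY(t)+o(\eta)$ if $t_k\le t$, and at least $t-a_cY(t)-o(\eta)$ if $t_k>t$. Each class has such knots on both sides of $t$, so sorting extends these inequalities to the whole class.

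Since $\alpha<3/2$, (6) shows that $\nu_c(I)=\nu_0|I|+o(\eta)$ on bounded intervals. For $0\le t'-t\le1$ we obtain

$$\mu_c((t,t'])=\nu_0\big(t'-t-a_c(Y(t')-Y(t))\big)+o(\eta).$$

Multiply by $a_c$, sum over the classes and use $\kappa=o(\eta)$. In the original units, for $0\le t'-t\le\ell$ and $|t|\le1-CD$, this gives

$$2d\lambda\big(\psi_i'(t')-\psi_i'(t)\big)=-P_N[r1_{t<x_i\le t'}]+o(\varepsilon\ell).\tag{21}$$

**Step 3: comparison.** Put $e=\psi-\hat f$, so that $\|e\|_\infty\le CD$. Let $W=\rho\int_0^1\sigma'(\hat f+ue)\,du$, and redefine $g_i=\int We\,dx_{-i}$.

Repeat the proof of (5) for the differences $\sigma(f)-\sigma(\tilde f)$, where $f,\tilde f$ are additive, $C$-Lipschitz and at distance at most $CD$. The entropy integral now stops at $CD$, and the variance is $O(|I|D^2)$. With probability at least $1-1/N$, for all intervals $I$,

$$\Big|P_N[(\hat r-r)1_I(x_i)]-\int_Ig_i\Big|\le C\sqrt{|I|D\log N/N}+C\log N/N.\tag{22}$$

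This is $o(\varepsilon)$ for every $I$, and $o(\varepsilon\ell)$ if $|I|\le\ell$.

Let $e_i$ be the $i$-th component of $e$, normalized by $e_i(0)=0$. Then $g_i=W_i(e_i+\zeta)$, where $\zeta=W_i^{-1}\int W(e-e_i)\,dx_{-i}$ is $CD$-Lipschitz. Let $D'=D\log^3N$ and fix $|t_0|\le1-D'$. For $|\tau|\le\log^2N$, put

$$u(\tau)=e_i(t_0+\ell\tau)+\zeta(t_0),\qquad q(\tau)=W_i(t_0+\ell\tau)/(2d).$$

By (20), (21) and (22), the signed measure $u''-qu$ gives mass $o(\varepsilon)+O(D\ell\log^2N)$ to every interval of length at most 1. This is $o(\varepsilon)$, since $D\ell\asymp\ell^{3-\alpha}$.

Let $\mathcal G$ be the Dirichlet Green function of $-\partial^2+q$ on this range of $\tau$, with pole at 0. Since $1/C\le q\le C$, the comparison principle gives $0\le\mathcal G\le Ce^{-|\tau|/C}$. The equation $\mathcal G''=q\mathcal G$ away from 0 gives the same bound for $|\mathcal G'|$. Green's formula, followed by integration by parts on unit intervals, yields

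$$|u(0)|\le o(\varepsilon)+Ce^{-(\log N)^2/C}=o(\varepsilon).$$

Thus $g_i=o(\varepsilon)$ on $[-1+D',1-D']$.

On each remaining boundary interval, $|g_i|\le CD$. Its integral there is $o(\varepsilon)$, by (19), Step 1 and (22). Finally, $DD'^2=O(\ell^{6-3\alpha}\log^6N)=o(\varepsilon)$. As in Step 4 of Appendix E, Lemma 3.4 applies, now with $\epsilon=o(\varepsilon)$. Since $\delta$ is arbitrary, the theorem follows. □

## G. Proof of Proposition 4.2

By (6) and (18), the initial score is Lipschitz with a constant depending only on $d$ and $\delta$. After the intercept is optimized, $J$ is therefore bounded by such a constant. Steps 1 and 2 of the algorithm never increase $J$.

By (5), an interval of length at most $1/N$ has empirical mass $O(\log N/N)$. While a knot moves by $\Delta$, its derivative thus changes by at most

$$\lambda\Delta+\frac{C\log N}{N\sqrt p}\le\frac\gamma2,$$

where we used $\gamma\sqrt p\ge N^{-2/3}$. Each move lowers $J$ by at least $\gamma\Delta/2$. The number of rounds is $O(1/(\gamma\Delta))=O(N^2p)$.

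A knot within $\Delta$ of $-1$ has $\partial^+_{t_k}J\le\lambda\Delta+C\log N/(N\sqrt p)<\gamma$, by the formula in Appendix A. It is never moved to the left. The same argument applies at $1$, so the knots stay in $(-1,1)$. The output is sorted and stationary. □

## H. Proof of Proposition 5.1

For a small constant $c_0$, the function $f^*(x)=c_0m^{-\alpha}\cos(2\pi mx_1)$ is allowed for every integer $m\ge1$. Take the largest $m$ with $c_0m^{-\alpha}\ge2e$.

The chords of $\psi_1$ over the $m$ half-periods in $[0,1/2]$ have slopes of alternating signs and of size at least $2c_0m^{1-\alpha}$. Hence $\psi_1$ has at least $m-1$ knots, which is the first claim. The total variation of $\psi_1'$ is at least $4c_0(m-1)m^{1-\alpha}$. Under the constraint it is at most $2\sqrt p$, which gives the second claim. □

## I. Proof of Proposition 5.2

We collapse all the knots into one cluster. By the central limit theorem, $A_\pm=p^{-1/2}\sum_{s_k=\pm1}a_k$ both lie in $[1,1.1]$ with probability bounded away from zero. Assume this and (5).

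Let $h=100\lambda\sqrt p$. Put $t_k=t_*+hu_k$, with $|t_*|\le1/4$ and $|u_k|\le1$. Choose the optimal intercept, which depends continuously on $(t_*,u)$. Since $h\sqrt p\to0$, we have uniformly

$$\psi(x)=\beta_0+A_+\phi(x-t_*)+A_-\phi(t_*-x)+o(1).$$

Let $\Phi(b,H)=\int_0^1\sigma(b+Hu)\,du$. It increases in both arguments and equals $1/2$ when $b=-H/2$. Up to $o(1)$, the means of $\sigma(\psi)$ to the left and right of $t_*$ are

$$\Phi\big(\beta_0,A_-(1+t_*)\big)\qquad\text{and}\qquad\Phi\big(\beta_0,A_+(1-t_*)\big).$$

By (5) and $P_Nr=0$, their weighted average is $1/2+o(1)$. Both heights lie in $[0.75,1.375]$, so $\beta_0\in[-0.7,-0.37]$. It follows that $\mathcal L_N(\psi)\le2$ and that $\psi\le-1/3$ on $[t_*-h,t_*+h]$.

At $t_*=1/4$, the left height exceeds the right one by at least $0.4$, so $Y_1(t_*)\le-1/(C\lambda\sqrt p)$. At $t_*=-1/4$, symmetrically, $Y_1(t_*)\ge1/(C\lambda\sqrt p)$.

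On the cluster, $r\ge y-\sigma(-1/3)$, whose conditional mean exceeds $0.082$. The design density is $1/2$ and $h\gg\log N/N$. So (5) gives

$$Y_1(t_*+h)-Y_1(t_*)\ge4,\qquad Y_1(t_*)-Y_1(t_*-h)\ge4.$$

In the definition of $Y_1$, replace the indicator by a continuous ramp shorter than every spacing of the data. The resulting function $\bar Y$ is continuous in all variables and within $1/(N\lambda\sqrt p)=o(1)$ of $Y_1$. Consider the $p+1$ functions

$$-\bar Y(t_*),\qquad\bar Y(t_k)-\bar Y(t_*)-a_k(t_k-t_k^0)\quad(k=1,\dots,p).$$

Since $|t_k-t_k^0|\le2$, each is negative on the lower face and positive on the upper face of the corresponding coordinate $t_*$ or $u_k$. The Poincaré–Miranda theorem (Kulpa, 1997) states that continuous functions on a box with this property have a common zero.

At that zero, $t_k-t_k^0=a_k\bar Y(t_k)$, so $|\partial^+_{t_k}J|\le1/(N\sqrt p)\le\gamma$ for every $k$. The point is stationary and $|\psi(t_*)|\ge1/3$. □
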